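# The Sharp Minimax Tolerance for Verifying Weak Stochastic Transitivity among Many Items

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that every pair among $m$ items is compared $n$ times independently. We measure intransitivity by the prediction accuracy that the best ranking loses. We determine the smallest $\varepsilon$ for which a test can certify that this loss is at most $\varepsilon$, with uniformly high power under weak stochastic transitivity (WST). As $m\to\infty$, uniformly in $n$, this tolerance is $1+o(1)$ times a quantity defined by a convex program for one binomial count. Its order is $\max\{n^{-2},\,n^{-1/2}(\log m)^{-3/2}\}$. When $m\ge6^n$, the quantity has an explicit Chebyshev formula, which equals $1/8$ for $n=2$ and behaves like $0.439/n^2$ for large $n$. Knowing the ranking in advance does not improve the tolerance to first order. The optimal test is a theoretical construction based on a container lemma for noisy acyclic graphs. For exact verification with signal strength bounded away from $1/2$, we also find the sharp threshold, answering a question of Toyoda (2026).

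## 1 Introduction

Pairwise comparisons are routinely summarized by a ranking, whether the items are chess players, consumer goods or language models. Weak stochastic transitivity (WST) is the basic condition that justifies this summary. It says that the relation "beats with probability at least $1/2$" is transitive.

Classical tests take WST as the null hypothesis (Iverson and Falmagne, 1985), so they can refute it but cannot confirm it. Haddenhorst et al. (2021) gave sequential procedures that can confirm it when no winning probability equals $1/2$. Toyoda (2026) made the failure of WST the null hypothesis and analyzed the likelihood-ratio test. With $m$ items and $n$ comparisons per pair, that test is consistent at $\ell_\infty$-distance $\Delta$ from the null if $n\Delta^2/\log m\to\infty$. Whether this condition is necessary was left open.

Exact verification is expensive when there are many items. In a Bradley–Terry model with bounded scores, some three items have scores within $O(1/m)$ of each other. Excluding a cycle among them takes at least of order $m^2$ comparisons per pair, although such a cycle would hardly affect the ranking. We therefore ask how much intransitivity can be excluded with a given $n$, assuming nothing beyond WST.

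We answer this question to first order as $m\to\infty$, for every $n$. Theorems 1 and 2 give a test that works at tolerance $(1+o(1))\omega_{m,n}$, where $\omega_{m,n}$ is defined by a convex program. Theorem 3 shows that no test works at a smaller constant multiple of $\omega_{m,n}$, even if it is told the ranking. Theorem 4 gives the order of $\omega_{m,n}$ for all $n$, and its exact value when $m\ge6^n$. Theorem 5 settles Toyoda's question for $\Delta$ bounded away from $1/2$.

Other recent work on many items has different targets. Makur and Singh (2024) and Singh and Davidov (2026) test the fit of score-based models. Chatterjee and Bhattacharya (2026) give confidence intervals for a coefficient based on cyclic triples of outcomes, which can occur frequently under WST. Under WST alone, the probability matrix cannot be estimated consistently from one comparison per pair (Shah et al., 2017).

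Several of our tools have earlier sources. Polynomial approximation and moment matching for nonsmooth functionals go back to Lepski et al. (1999), and their use for testing positivity to Juditsky and Nemirovski (2002). Kania et al. (2025) apply such methods to binomial mixtures. The exponent $3/2$ of the logarithm is not new. It appears in the lower bound of Blanchard et al. (2018) for testing a known Gaussian orthant, and the corresponding factor $\log^3$ appears in a minimax sample size in arXiv:2612.36010. Constructing tests by convex duality follows Goldenshluger et al. (2015). Our treatment of the unknown ranking adapts the container method of Kleitman and Winston (1982), which Blais and Seth (2023) used for testing noiseless graph properties. The new ingredients are a container lemma for noisy acyclic graphs (Lemma 1) and a stability property of the convex program (Lemma 2). Together they yield the exact constant.

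Section 2 defines the problem and the test, and Section 3 presents the theorems. Section 4 gives numerical values, and Section 5 lists open questions. The proofs are in Appendices A and B.

## 2 Problem Statement

### 2.1 Model

Item $i\in[m]$ beats item $j$ with probability $p_{ij}=1-p_{ji}$. Each pair is compared $n$ times, and all comparisons are independent. Let $X_{ij}$ be the number of wins of $i$ over $j$, and put
$$\theta_{ij}=2p_{ij}-1,\qquad \hat\theta_{ij}=2X_{ij}/n-1,\qquad N=\tbinom m2,\qquad L=\log m.$$
We write $x^\pm=\max(\pm x,0)$. Let $\mathcal W_m$ be the set of $p$ satisfying WST: for distinct $i,j,k$, the inequalities $\theta_{ij}\ge0$ and $\theta_{jk}\ge0$ imply $\theta_{ik}\ge0$. We identify a ranking $\pi$ with the set of pairs $(i,j)$ in which $i$ is placed above $j$.

**Definition 1.** The *intransitivity* of $p$ is
$$I(p)=\min_\pi\frac1N\sum_{(i,j)\in\pi}\theta_{ij}^-.$$

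Suppose that we predict the winner of a uniformly chosen pair. Then $I(p)$ is the error probability of the best ranking minus that of the best unrestricted prediction. It vanishes exactly on the closure of $\mathcal W_m$. Comparing a ranking with its reverse shows that $I(p)\le1/2$.

For a tolerance $\varepsilon>0$, we test
$$H_0:\ I(p)>\varepsilon\qquad\text{vs.}\qquad H_1:\ p\in\mathcal W_m. \tag{2.1}$$

### 2.2 A convex program for one pair

We write $\mathbb P_p,\mathbb E_p$ for the whole experiment, and $P_\theta,E_\theta$ for one count $X\sim\mathrm{Bin}(n,(1+\theta)/2)$. For a function $g$ on $\{0,\dots,n\}$, let $f_g(\theta)=E_\theta g(X)$. This is a polynomial of degree at most $n$. Define
$$t=8\sqrt{L/n},\qquad \ell(\theta)=\min(\theta^-,t).$$
The loss is truncated because pairs with $|\theta|>t$ can be oriented individually.

**Definition 2.** For $R\ge1$, let $\mathcal G(R)$ be the set of $g$ satisfying
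$$|g|\le R,\qquad f_g\ge0\ \text{ on }[-1,1],\qquad f_g(\theta)\le1\ \text{ and }\ E_\theta g^2\le R\ \text{ for }\theta\in[0,1].$$
Set
$$s(R)=\max\{s:\ f_g\ge s\ell\text{ on }[-1,1]\text{ for some }g\in\mathcal G(R)\},\qquad \omega_{m,n}=1/s(m^2).$$

This is a convex program in $n+2$ variables, and its maximum is attained by compactness. The function $s$ is nondecreasing, and the choice $g(X)=1-X/n$ shows that $s(R)\ge1$.

### 2.3 Container test

If the ranking were known, we could sum $g(X_{ij})$ over its pairs. The test instead searches a small family of sets of ordered pairs, called containers. Under WST, with high probability one container is oriented correctly and omits little signal.

We assume $m\ge m_0$, where $m_0$ is a sufficiently large absolute constant. Let first $n\ge2$, and put
$$\delta=L^{-5},\qquad r=\lceil24L/\delta^2\rceil,\qquad R_0=m^2L^{-20},\qquad \lambda=1/(LR_0).$$
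Let $g_0$ attain $s(R_0)$. Let $b$ be the largest odd integer not exceeding $n/2$. Set $Y_{ij}=1$ if $i$ wins the majority of its first $b$ comparisons with $j$, and $Y_{ij}=-1$ otherwise, with $Y_{ii}=0$. Define $Y'_{ij}$ in the same way from the next $b$ comparisons. For a tuple $V=(v_1,\dots,v_r)$ of distinct items, let
$$\mathrm{in}_V(i)=\max_{0\le l\le r}\frac1r\sum_{h\le l}Y_{v_hi},\qquad \mathrm{out}_V(i)=\max_{0\le l\le r}\frac1r\sum_{h>l}Y_{iv_h}.$$

A *fingerprint* is a list $F=(S_1,V_1,\dots,S_J,V_J;D)$ with $0\le J\le L/\delta$. Each $S_k$ and $V_k$ is an $r$-tuple of distinct items, and $D$ is a set of at most $4rL/\delta$ items containing all their entries. Starting from $W_0=B_0=[m]$, define
$$B_k=\{j\in B_{k-1}:\mathrm{in}_{S_k}(j)>6\delta\},\quad A_k=\{i\in W_{k-1}:\mathrm{out}_{V_k}(i)>\delta\},\quad W_k=W_{k-1}\setminus A_k. \tag{2.2}$$
The *container* of $F$ is
$$C_F=\bigcup_{k=1}^J(A_k\setminus D)\times(B_k\setminus D).$$
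Let $\Gamma_F$ be the set of unordered pairs of items outside $D$ that occur in $C_F$ in neither order. When $C_F$ is acyclic as a directed graph, define
$$M_F=\prod_{(i,j)\in C_F}\bigl(1-\lambda g_0(X_{ij})\bigr),\qquad Q_F=\sum_{\{i,j\}\in\Gamma_F}Y_{ij}Y'_{ij}.$$

Let $\mathcal F$ be the set of fingerprints, and let $u=\log(8m|\mathcal F|)$. A fingerprint lists $O(L^{17})$ items, so $u=O(L^{18})$. With $G=\{(i,j):\hat\theta_{ij}>t/2\}$, the test statistic is
$$U_{m,n}=\min_{F:\ C_F\cup G\text{ acyclic}}\left\{\frac{u-\log M_F}{\lambda N s(R_0)}+2t\sqrt{\frac{(Q_F+\sqrt{2Nu})^+}{N}}+\frac{tm|D|}{N}\right\}, \tag{2.3}$$
where an empty minimum is $+\infty$. For $n=1$, set $U_{m,1}=1/2$. The test rejects $H_0$ when $U_{m,n}\le\varepsilon$.

## 3 Theory

### 3.1 Type I error control

The statistic is an upper confidence bound for $I(p)$, so it serves all tolerances at once.

**Theorem 1.** *For all $m\ge m_0$, all $n\ge1$ and all $p$,*
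$$\mathbb P_p\bigl(I(p)>U_{m,n}\bigr)\le1/m.$$

In particular, the Type I error in (2.1) is at most $1/m$. See Appendix A.1 for the proof.

### 3.2 Type II error control

**Theorem 2.** *For every $\xi>0$,*
$$\lim_{m\to\infty}\ \sup_{n\ge1}\ \sup_{p\in\mathcal W_m}\mathbb P_p\bigl(U_{m,n}>(1+\xi)\omega_{m,n}\bigr)=0.$$

Thus the Type II error vanishes uniformly when $\varepsilon\ge(1+\xi)\omega_{m,n}$. Ties are allowed, and there is no signal-strength condition. See Appendix A.2 for the proof.

### 3.3 Optimality and the value of the tolerance

Let $\mathcal W_m^\circ=\{p:p_{ij}>1/2\text{ for all }i<j\}$, a subset of $\mathcal W_m$.

**Theorem 3.** *Fix $\xi,\alpha\in(0,1)$ and any sequence $\{n_m\}$. Let $\phi_m$ be possibly randomized tests with $\mathbb E_p\phi_m\le\alpha$ whenever $I(p)>(1-\xi)\omega_{m,n_m}$. Then*
$$\limsup_{m\to\infty}\ \inf_{p\in\mathcal W_m^\circ}\mathbb E_p\phi_m\le\alpha.$$

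Theorems 1–3 identify the minimax tolerance as $(1+o(1))\omega_{m,n}$. To evaluate it, let $T_n$ denote the Chebyshev polynomial of the first kind.

**Theorem 4.** *(a) If $m\ge6^n$, then*
$$\omega_{m,n}=\varepsilon_n:=\max_{0\le y\le1}\frac{2y}{1+T_n(1+2y)}.$$
*Moreover, $n^2\varepsilon_n\to\max_{x>0}(x/\cosh x)^2=0.4392\ldots$ as $n\to\infty$.*

*(b) For all $m\ge m_0$ and $n\ge1$, up to absolute constant factors,*
$$\omega_{m,n}\asymp\max\left\{\frac1{n^2},\ \frac1{\sqrt n\,(\log m)^{3/2}}\right\}.$$

These two theorems are proved in Appendices A.3 and A.4.

**Remark 1. Comparisons per pair.** For large $m$, the number of comparisons per pair that is necessary and sufficient for tolerance $\varepsilon<1/2$ has order
$$\max\{\varepsilon^{-1/2},\ \varepsilon^{-2}(\log m)^{-3}\}.$$
Estimating a single $p_{ij}$ to accuracy $\varepsilon$ takes order $\varepsilon^{-2}$ comparisons.

**Remark 2. Unknown ranking.** The alternatives in Theorem 3 all follow one known ranking, so knowing the ranking gives no first-order gain. A direct union bound over rankings would replace $u$ by about $m\log m$, which would restrict our argument to $R_0\le m$. The containers allow $R_0=m^{2-o(1)}$.

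**Remark 3. WST as the null hypothesis.** Both errors vanish above the threshold, and Theorem 3 holds for every $\alpha$. Hence the threshold is the same when the hypotheses in (2.1) are exchanged.

**Remark 4. Fixed $n$ and sparse designs.** For fixed $n$, a simpler test has the threshold $\varepsilon_n$. It still works if each pair is observed independently with a known probability $q$ satisfying $qm/\log m\to\infty$.

Let $g_n^*$ be the bounded function constructed in Appendix A.4. Let $Z_\pi$ be $(qN)^{-1}$ times the sum of $g_n^*(X_{ij})$ over the observed pairs of $\pi$. Bernstein's inequality and a union bound give $\max_\pi|Z_\pi-\mathbb E Z_\pi|\to0$ in probability, uniformly in $p$. Therefore $\varepsilon_n\min_\pi Z_\pi$ is at least $I(p)-o_P(1)$ for every $p$, and at most $\varepsilon_n+o_P(1)$ under WST.

### 3.4 Exact verification

We now return to Toyoda's null hypothesis $p\notin\mathcal W_m$. Let $\mathrm{KL}$ be the Bernoulli divergence and $\hat p_e=X_e/n$. The likelihood-ratio statistic of Toyoda (2026) is
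$$\mathrm{LR}=\min_{i,j,k\text{ distinct}}\ \sum_{e\in\{ij,jk,ki\}}2n\,\mathrm{KL}(\hat p_e\|1/2)\mathbf 1\{\hat p_e<1/2\}.$$
Let $\mathcal H_{1m}(\Delta)$ be the set of $p$ at $\ell_\infty$-distance at least $\Delta$ from this null.

**Theorem 5.** *Let $m\to\infty$, with $n$ and $\Delta>0$ depending on $m$ and $\sup_m\Delta<1/2$. Put $\Lambda=-\frac n2\log(1-4\Delta^2)$.*

*(a) If $\liminf\Lambda/\log m>2$, then $\sup_{p\in\mathcal H_{1m}(\Delta)}\mathbb P_p(\mathrm{LR}\le c)\to0$ for every $c>0$.*

*(b) If $\limsup\Lambda/\log m<2$, then every test of asymptotic size at most $\alpha$ has worst-case power at most $\alpha+o(1)$ over $\mathcal H_{1m}(\Delta)$.*

When $\Delta\to0$, the threshold is $n\Delta^2=\log m$. Toyoda's condition thus has the correct scale, but the ratio need not diverge. See Appendix A.5 for the proof.

## 4 Numerical Illustration

The formula in Theorem 4(a) gives the following limiting tolerances as $m\to\infty$.

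| $n$ | 1 | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|---|
| $\varepsilon_n$ | 0.5 | 0.125 | 0.0516 | 0.0283 | 0.0179 | 0.0044 |

With sufficiently many items, five comparisons per pair can certify that the best ranking loses less than two percentage points of accuracy.

The obstruction for $n=2$ can be checked by hand. Draw the $p_{ij}$, $i<j$, independently from one of the two laws
$$\tfrac14\delta_{1/4}+\tfrac34\delta_{3/4}\qquad\text{and}\qquad\tfrac34\delta_{1/2}+\tfrac14\delta_1.$$
Both have mean $5/8$ and second moment $7/16$, so the data have the same distribution. The first gives $I(p)\to1/8$ in probability, while the second gives $I(p)=0$.

## 5 Conclusion

We determined the minimax tolerance for verifying WST to first order as the number of items grows, for any common number of comparisons per pair. It is governed by a convex program for a single pair.

The test (2.3) establishes what is statistically possible and is not intended for direct use. Its constant $m_0$ is very large, and it enumerates $\exp(O(\log^{18}m))$ fingerprints. We do not know whether a polynomial-time test attains the same constant for all $n$. We also have no explicit formula for the constant when $n/\log m\to\infty$. Finally, the sharp tolerance for sparse designs with growing $n$ remains open.

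## References

Blais, E. and C. Seth (2023). Testing graph properties with the container method. *Proceedings of FOCS 2023*.

Blanchard, G., A. Carpentier and M. Gutzeit (2018). Minimax Euclidean separation rates for testing convex hypotheses in $\mathbb R^d$. *Electronic Journal of Statistics* 12. arXiv:1702.03760.

Chatterjee, S. and B. B. Bhattacharya (2026). Transitivity in inhomogeneous random tournaments. arXiv:2606.02340.

Goldenshluger, A., A. Juditsky and A. Nemirovski (2015). Hypothesis testing by convex optimization. *Electronic Journal of Statistics* 9.

Haddenhorst, B., V. Bengs and E. Hüllermeier (2021). On testing transitivity in online preference learning. *Machine Learning* 110.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58.

Iverson, G. and J.-C. Falmagne (1985). Statistical issues in measurement. *Mathematical Social Sciences* 10.

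Juditsky, A. and A. Nemirovski (2002). On nonparametric tests of positivity/monotonicity/convexity. *Annals of Statistics* 30.

Kania, L., L. Wasserman and S. Balakrishnan (2025). Testing random effects for binomial data. arXiv:2504.13977.

Kleitman, D. J. and K. J. Winston (1982). On the number of graphs without 4-cycles. *Discrete Mathematics* 41.

Lepski, O., A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.

Makur, A. and J. Singh (2024). Minimax hypothesis testing for the Bradley–Terry–Luce model. arXiv:2410.08360.

Rivlin, T. J. (1990). *Chebyshev Polynomials*, 2nd ed. Wiley.

Shah, N. B., S. Balakrishnan, A. Guntuboyina and M. J. Wainwright (2017). Stochastically transitive models for pairwise comparisons: Statistical and computational issues. *IEEE Transactions on Information Theory* 63.

Singh, R. and O. Davidov (2026). Testing for lack of fit in paired comparison data. arXiv:2604.00426.

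Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics* 8.

*Statistical inference for directed network topology: Witness selection and independent verification* (2026). arXiv:2612.36010.

Toyoda, M. (2026). A likelihood-ratio test for verifying weak stochastic transitivity. arXiv:2609.06608.

Zubkov, A. M. and A. A. Serov (2013). A complete proof of universal inequalities for the distribution function of the binomial law. *Theory of Probability and Its Applications* 57.

# Supplementary Material

All asymptotic bounds below are uniform in $n$ and $p$. We use three known facts.

**(F1)** (Hoeffding, 1963.) Let $\Sigma_l$ be the partial sums of $r$ independent centered variables, each ranging over an interval of length $w$. Then $\Pr(\max_l\Sigma_l\ge x)\le\exp(-2x^2/(rw^2))$ for $x>0$. The bound for $\Sigma_r$ also holds under sampling without replacement.

**(F2)** (Chebyshev and V. A. Markov; see Rivlin, 1990.) Let $\varphi$ be a polynomial of degree at most $K$ with $|\varphi|\le1$ on $[-1,1]$. Then $|\varphi(x)|\le T_K(|x|)$ for real $|x|\ge1$. On $[-1,1]$,
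$$|\varphi^{(k)}|/k!\le T_K^{(k)}(1)/k!\le(2K^2)^k/(2k)!.$$

**(F3)** Let $Z\sim\mathrm{Bin}(n,z)$, $x\in[0,1]$ and $\mathrm{KL}_+(x\|z)=\mathrm{KL}(x\|z)\mathbf 1\{x<z\}$. Chernoff's bound is $\Pr(Z\le nx)\le e^{-n\mathrm{KL}_+(x\|z)}$. If $nx$ is an integer, the inequalities of Zubkov and Serov (2013) give
$$\Pr(Z\le nx)\ge\Phi\bigl(-\sqrt{2n\,\mathrm{KL}_+(x\|z)}\bigr),$$
where $\Phi$ is the standard normal distribution function.

## A Proofs of Theorems

### A.1 Proof of Theorem 1

The case $n=1$ follows from $I(p)\le1/2$. Let $n\ge2$, and write $a_{ij}=\mathbb E_pY_{ij}$. Since $b\ge n/6$, we have $t\sqrt b\ge2$. Lemma 6 then gives
$$\min(|\theta_{ij}|,t)\le2t|a_{ij}|. \tag{A.1}$$

Fix a fingerprint $F$, and condition on all comparisons involving an item of $D$. These determine $C_F$ and $\Gamma_F$. The comparisons among items outside $D$ remain independent, with their original distributions.

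Suppose that $C_F$ is acyclic, so that it contains each unordered pair at most once. We have $|\lambda g_0|\le1/2$, and $(1-x)^{-1}\le1+x+2x^2$ for $|x|\le1/2$. Hence
$$E_\theta(1-\lambda g_0)\le e^{-\lambda s(R_0)\ell(\theta)}\quad\text{for all }\theta,\qquad E_\theta\bigl[(1-\lambda g_0)^{-1}\bigr]\le e^{\lambda(1+2/L)}\quad\text{for }\theta\ge0.$$
By Markov's inequality and (F1), the following three statements hold together with conditional probability at least $1-4e^{-u}$:
$$\log M_F\le u-\lambda s(R_0)\sum_{(i,j)\in C_F}\ell(\theta_{ij}); \tag{A.2}$$
$$-\log M_F\le u+\lambda N(1+2/L)\quad\text{if }\theta_{ij}\ge0\text{ on }C_F; \tag{A.3}$$
$$\Bigl|Q_F-\sum_{\Gamma_F}a_{ij}^2\Bigr|\le\sqrt{2Nu}. \tag{A.4}$$

Let $\mathcal E$ be the event that these statements hold for every $F$ with acyclic $C_F$, and that $|\hat\theta_{ij}-\theta_{ij}|\le t/2$ for all pairs. Then
$$\mathbb P_p(\mathcal E^c)\le4|\mathcal F|e^{-u}+2Nm^{-8}\le1/m.$$

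Work on $\mathcal E$. Take any $F$ for which $C_F\cup G$ is acyclic, and extend this graph to a ranking $\pi$. If $\theta_{ij}<-t$, then $(j,i)\in G$, so $(i,j)\notin\pi$. Thus $\theta_{ij}^-=\ell(\theta_{ij})$ on $\pi$.

Every pair of $\pi$ belongs to $C_F$, belongs to $\Gamma_F$, or meets $D$. By (A.1) and the Cauchy–Schwarz inequality,
$$I(p)\le\frac1N\sum_{C_F}\ell(\theta_{ij})+2t\Bigl(\frac1N\sum_{\Gamma_F}a_{ij}^2\Bigr)^{1/2}+\frac{tm|D|}N.$$
By (A.2) and (A.4), this is at most the expression in braces in (2.3). Minimizing over $F$ gives $I(p)\le U_{m,n}$. ∎

### A.2 Proof of Theorem 2

For $n=1$, Theorem 4(a) gives $\omega_{m,1}=1/2=U_{m,1}$. Let $n\ge2$ and $p\in\mathcal W_m$. Choose a ranking $\pi$ on which $\theta_{ij}\ge0$.

With probability at least $1-2/m$, the event $\mathcal E$ occurs and Lemma 1 supplies a fingerprint with
$$C_F\subset\pi,\qquad\sum_{\Gamma_F}a_{ij}^2\le9\delta m^2.$$
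On $\mathcal E$ we also have $G\subset\pi$, so $C_F\cup G$ is acyclic. By (A.3) and (A.4),
$$U_{m,n}\le\frac{1+2/L+2u/(\lambda N)}{s(R_0)}+2t\sqrt{\frac{9\delta m^2+2\sqrt{2Nu}}N}+\frac{tm|D|}N.$$
Since $u=O(L^{18})$ and $\lambda N\asymp L^{19}$, the right-hand side is
$$\frac{1+O(1/L)}{s(R_0)}+O(tL^{-5/2}).$$

For every fixed $\gamma>0$, we eventually have $R_0\ge m^{2-\gamma}$. Lemma 2 therefore gives $s(R_0)/s(m^2)\to1$. Lemma 4(c) gives
$$t=O(L^2\omega_{m,n}). \tag{A.5}$$
It follows that $U_{m,n}\le(1+o(1))\omega_{m,n}$. ∎

### A.3 Proof of Theorem 3

Put $\sigma=(1+\xi/2)s(m^2)$. By Lemma 2, there is $\gamma>0$ such that $\sigma>s(m^{2+\gamma})$ for large $m$. Apply Lemma 5 with $R=m^{2+\gamma}/9$, and use (A.5). We obtain laws $\mu$ on $[-1,1]$ and $\nu$ on $[0,1]$ with
$$\int\ell\,d\mu\ge(1-\xi/2)\omega_{m,n},\qquad H^2(P_\mu,P_\nu)=O(L^2m^{-2-\gamma}). \tag{A.6}$$

Draw the $\theta_{ij}$, $i<j$, independently from $\mu$, or independently from $\nu$. The counts are sufficient, so the two resulting distributions of the data have total variation distance at most $\sqrt N\,H(P_\mu,P_\nu)=o(1)$.

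We next show that the first prior concentrates on the null. This requires checking that reversing a pair cannot appreciably reduce its expected loss.

Let $w(\theta)$ be the expectation of $2X/n-1$ clipped to $[-2t,2t]$. Both $w(\theta)$ and $\theta-w(\theta)$ are odd and nondecreasing. For $0\le\theta\le\min(t,1)$, (F1) gives
$$\theta-w(\theta)\le\int_t^\infty e^{-nx^2/2}\,dx\le t/m.$$
Hence $\min(\theta,t)-t/m\le w(\theta)\le\min(\theta,2t)$ for $\theta\ge0$. By oddness,
$$w(\theta)\le\min(\theta^+,2t)-\ell(\theta)+t/m\qquad\text{for all }\theta.$$
For large $m$, we also have $\int w\,d\mu\ge\int w\,d\nu-4tH(P_\mu,P_\nu)\ge-4t/m$. Therefore
$$\int\min(\theta^+,2t)\,d\mu\ge\int\ell\,d\mu-5t/m.$$

For any ranking $\pi$, the variables $\min(\theta_{ij}^-,2t)$, $(i,j)\in\pi$, are thus independent, lie in $[0,2t]$, and have means at least $\int\ell\,d\mu-5t/m$. By (F1) and a union bound, with probability at least $1-m!\,e^{-4(m-1)L}=1-o(1)$,
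$$I(p)\ge\int\ell\,d\mu-5t/m-4t\sqrt{L/m}.$$
By (A.5) and (A.6), this exceeds $(1-\xi)\omega_{m,n}$ for large $m$.

The average rejection probability is consequently at most $\alpha+o(1)$ under the first prior, and hence also under the second. The second prior is supported on the closure of $\mathcal W_m^\circ$. The theorem follows because $p\mapsto\mathbb E_p\phi_m$ is continuous. ∎

### A.4 Proof of Theorem 4

Define
$$\psi_K(z)=\frac{1+T_K(1-2z)}2=\sum_{k=0}^Kc_kz^k.$$
Then $0\le\psi_K\le1$ on $[0,1]$. For $y=\sinh^2v$,
$$\psi_K(-y)=\cosh^2(Kv)\ge K^2y. \tag{A.7}$$
All roots of $T_K(1-2z)$ are positive, so the $c_k$ alternate in sign. Thus $\sum_k|c_k|=\psi_K(-1)\le6^K$. If $Z_1,\dots,Z_K$ are independent signs with mean $z$, then
$$\sum_{k=0}^Kc_kZ_1\cdots Z_k \tag{A.8}$$
has mean $\psi_K(z)$ and absolute value at most $6^K$.

(a) Take $K=n$, and let the $Z_k$ be the individual comparisons, coded as $\pm1$. Let $g_n^*(X)$ be the conditional expectation of (A.8) given $X$. By sufficiency, it does not depend on $\theta$. Its mean is $\psi_n(\theta)\ge\theta^-/\varepsilon_n$.

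If $m\ge6^n$, then $g_n^*\in\mathcal G(m^2)$. Also $t\ge1$, so $\ell(\theta)=\theta^-$. Hence $s(m^2)\ge1/\varepsilon_n$.

Conversely, any feasible $g$ has $|2f_g-1|\le1$ on $[0,1]$. By (F2), $f_g(-y)\le\psi_n(-y)$ for $y\ge0$, which gives $s(m^2)\le1/\varepsilon_n$.

Finally, by (A.7),
$$n^2\varepsilon_n=\max_{0\le x\le n\operatorname{arcsinh}1}\left(\frac{n\sinh(x/n)}{\cosh x}\right)^2.$$
On this range $n\sinh(x/n)\le2x$, and $n\sinh(x/n)\to x$ locally uniformly. This proves the limit.

(b) Lemma 4(c) gives the lower bound on $\omega_{m,n}$. For the upper bound, let $K=\min(n,\lfloor L/2\rfloor)$. Let $b'$ be the largest odd integer not exceeding $n/K$, so that $b'\ge n/(3K)$.

Take the $Z_k$ to be the majority signs of $K$ disjoint blocks of $b'$ comparisons. Conditioning (A.8) on $X$ gives $g\in\mathcal G(m^2)$ with $f_g(\theta)=\psi_K(a_{b'}(\theta))$, in the notation of Lemma 6.

For $y\in[0,1]$, we have $\ell(-y)\le y$ and $\ell(-y)\le\min(1,t)\le16\sqrt{K/n}$. By (A.7) and Lemma 6,
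$$f_g(-y)\ge K^2\min\bigl(1/2,\ y\sqrt{b'}/4\bigr)\ge\frac{\sqrt n\,K^{3/2}}{32}\,\ell(-y).$$
Thus $\omega_{m,n}\le32\,n^{-1/2}K^{-3/2}$. ∎

### A.5 Proof of Theorem 5

Let $\tau=\log\frac{1+2\Delta}{1-2\Delta}$. Since $\Delta$ is bounded away from $1/2$, we have $n\tau^2=O(\Lambda)$.

(a) If $p\in\mathcal H_{1m}(\Delta)$, every directed triangle has an edge $e$ with $p_e\le1/2-\Delta$. Otherwise a change smaller than $\Delta$ would create a cycle. For such an edge, $\mathbb E_pe^{\tau(X_e-n/2)}\le e^{-\Lambda}$, so
$$\mathbb P_p\bigl(X_e\ge n/2-\sqrt{cn}/2\bigr)\le\exp\bigl(-\Lambda+O(\sqrt\Lambda)\bigr)=o(m^{-2}).$$
With probability $1-o(1)$, none of these events occurs. Pinsker's inequality then gives $\mathrm{LR}>c$.

(b) We use the standard truncated second-moment argument. Let $p_{ij}=1/2+\Delta$ for all $i<j$, so that $p\in\mathcal H_{1m}(\Delta)$. For $e=(i,j)$ with $j\ge i+2$, obtain $p^e$ by setting $p_e=1/2$. Then $p^e$ violates WST on the items $i,i+1,j$.

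The likelihood ratio of $p^e$ to $p$ is $Z_e=\exp(\Lambda-\tau(X_e-n/2))$. Choose $\eta>0$ such that $\Lambda\le(2-2\eta)L$ eventually. Under $p^e$, the variable $\log Z_e$ has mean $\Lambda$ and variance $O(L)$. Hence $\mathbb P_{p^e}(Z_e>m^{2-\eta})\to0$.

Let $\bar Z$ be the average of $Z_e\mathbf 1\{Z_e\le m^{2-\eta}\}$ over the $\binom{m-1}2$ choices of $e$. Under $p$, it has mean $1-o(1)$ and variance $O(m^{-\eta})$. Therefore
$$\mathbb E_p\phi\le\mathbb E_p[\phi\bar Z]+o(1)\le\max_e\mathbb E_{p^e}\phi+o(1)\le\alpha+o(1).\qquad∎$$

## B Lemmas and their Proofs

**Lemma 1.** *Let $m\ge m_0$ and $n\ge2$, and write $a_{ij}=\mathbb E_pY_{ij}$. Suppose that $\theta_{ij}\ge0$ on a ranking $\pi$. With probability at least $1-1/m$, some fingerprint $F$ satisfies*
$$C_F\subset\pi\qquad\text{and}\qquad\sum_{\{i,j\}\in\Gamma_F}|a_{ij}|\le9\delta m^2.$$

*Proof.* Relabel the items so that $\pi=\{(i,j):i<j\}$. Then $a_{ij}\ge0$ for $i<j$.

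*Noise.* Call $i$ *typical* for an $r$-tuple $V$ if $i\notin V$ and
$$\Bigl|\sum_{h\le l}(Y_{iv_h}-a_{iv_h})\Bigr|\le r\delta/2\qquad\text{for all }l\le r.$$
For fixed $V$, the items outside $V$ are atypical independently. By (F1), each is atypical with probability at most $2e^{-r\delta^2/8}\le2m^{-3}$. The probability that some $V$ has $r$ atypical items outside it is therefore at most $m^{2r}(2m^{-3})^r\le1/m$.

We may thus assume that every tuple has at most $2r$ atypical items. The rest of the proof is deterministic.

If $V$ is increasing, the sequence $(a_{v_hi})_h$ is first nonnegative and then nonpositive. Its largest initial sum is the sum of its positive parts, and the same holds for the final sums of $(a_{iv_h})_h$. For increasing $V$ and typical $i$, it follows that
$$\Bigl|\mathrm{in}_V(i)-\frac1r\sum_{v\in V}a_{vi}^+\Bigr|\le\delta,\qquad\Bigl|\mathrm{out}_V(i)-\frac1r\sum_{v\in V}a_{iv}^+\Bigr|\le\delta. \tag{B.1}$$

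*Construction.* Round $k=1,2,\dots$ proceeds as follows.

1. If $|W_{k-1}|<2r/\delta$, stop.
2. Put $w_k(j)=|W_{k-1}|^{-1}\sum_{i\in W_{k-1}}a_{ij}^+$. Choose an increasing $r$-tuple $S_k$ from $W_{k-1}$ with $|r^{-1}\sum_{v\in S_k}a_{vj}^+-w_k(j)|\le\delta$ for all $j$. One exists, because a random sample fails with probability at most $2me^{-2r\delta^2}<1$.
3. Define $B_k$ by (2.2), and let $B'_k$ consist of its elements that are typical for $S_k$. If $|B'_k|<r$, stop.
4. Let $V_k$ list the $r$ smallest elements of $B'_k$ in increasing order. Define $A_k$ and $W_k$ by (2.2).

Let $J$ be the number of completed rounds. Let $D$ consist of the items that are atypical for some $S_k$ or $V_k$ with $k\le J$.

*Number of rounds.* By (B.1), every $v\in V_k$ has $w_k(v)>4\delta$. The numbers $r^{-1}\sum_{v\in V_k}a_{iv}^+$, $i\in W_{k-1}$, therefore lie in $[0,1]$ and have average above $4\delta$. At least $2\delta|W_{k-1}|$ of them exceed $2\delta$. The corresponding items belong to $A_k$ unless they are atypical for $V_k$. Thus
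$$|A_k|\ge2\delta|W_{k-1}|-2r\ge\delta|W_{k-1}|.$$
Every completed round consequently satisfies $e\le|W_{k-1}|\le me^{-\delta(k-1)}$. This gives $J\le L/\delta$ and $|D|\le4rL/\delta$, so we have constructed a fingerprint.

*Orientation.* Let $i\in A_k\setminus D$ and $j\in B_k\setminus D$. By (B.1), $a_{iv}>0$ for some $v\in V_k$, so $i<\max V_k$. Also $j\in B'_k\setminus V_k$, so $j>\max V_k$. Hence $C_F\subset\pi$.

*Omitted pairs.* Fix $j\notin D$, and let $k\in\{0,\dots,J\}$ be the last index with $j\in B_k$. Then $(i,j)\in C_F$ for all $i\notin W_k\cup D$. The pairs $\{i,j\}\in\Gamma_F$ with $i<j$ therefore have total weight at most $\sum_{i\in W_k}a_{ij}^+$. There are three cases.

- If $k<J$, then $j\notin B_{k+1}$ and $j$ is typical for $S_{k+1}$. Thus $w_{k+1}(j)\le8\delta$, and the weight is at most $8\delta m$.
- If $k=J$ and the construction stopped in step 1, the weight is at most $2r/\delta\le8\delta m$.
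- If $k=J$ and it stopped in step 3, the first argument applies unless $j\in B'_{J+1}$ or $j$ is atypical for $S_{J+1}$. There are at most $3r$ such items.

The total weight is at most $8\delta m^2+3rm\le9\delta m^2$. ∎

**Lemma 2.** *For every $\xi\in(0,1)$, there are $\gamma\in(0,1)$ and $m_\xi$ such that, for all $m\ge m_\xi$ and all $n$,*
$$s(m^{2-\gamma})\ge(1-\xi)\,s(m^{2+\gamma}).$$

*Proof.* It suffices to find $c'>0$, depending only on $\xi$, such that $s(R^{1-c'})\ge(1-\xi)s(R)$ for $m^2\le R\le m^3$ and large $m$. We can then choose $\gamma$ with $(2+\gamma)(1-c')\le2-\gamma$. Let $g$ attain $s(R)$, and put $\rho=1-\xi/2$ and $c=\xi/400$.

*Reducing the second moment.* Replace each comparison independently by a fair coin with probability $1-\rho$. Let $g_1(X)$ be the conditional expectation of $g$ at the resulting count, given $X$. Then $|g_1|\le R$ and
$$f_{g_1}(\theta)=f_g(\rho\theta)\ge\rho\,s(R)\ell(\theta).$$
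Let $v_k$ be the terms of Lemma 4(a) for $g$. Since $1-\theta^2\le1-\rho^2\theta^2$, that identity applied to $g_1$ gives
$$E_\theta g_1^2\le\sum_k\rho^{2k}v_k(\rho\theta),\qquad\theta\in[0,1].$$

Put $k_0=(\log R)/100$. We have $v_0\le1$. For $1\le k\le\min(k_0,n)$, Lemma 4(b) gives
$$v_k(\rho\theta)\le4\Bigl(\frac{16\log R}k\Bigr)^{3k}\le4\cdot1600^{3k_0}\le4R^{1/4}.$$
For $k>k_0$, we have $\rho^{2k}\le R^{-\xi/100}$. Consequently, for large $m$,
$$E_\theta g_1^2\le R^{1/2}+R^{1-\xi/100}\le R^{1-3c},\qquad\theta\in[0,1]. \tag{B.2}$$

*Reducing the range.* Let
$$\mathcal B=\{x:|g_1(x)|>R^{1-c}\},\qquad q(\theta)=P_\theta(\mathcal B),\qquad g_2=g_1\mathbf 1_{\mathcal B^c}.$$
For $\theta\ge0$, (B.2) gives $q(\theta)\le R^{-1-c}$, and hence $|f_{g_2}-f_{g_1}|\le R^{-c}$.

For $\theta<0$, we use both $f_{g_2}\ge f_{g_1}-Rq$ and $f_{g_2}\ge-R^{1-c}$. Lemma 4(c) shows that $s(R)\ell=O(L^2)\le R^{1-c}$. With $\kappa=c/3$, we obtain
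$$\rho\,s(R)\ell(\theta)-f_{g_2}(\theta)\le2\min\{Rq(\theta),R^{1-c}\}\le2R^{1-c\kappa^2}q(\theta)^{1-\kappa^2}.$$
Take $h$ and $C$ from Lemma 3, and put $M=2CR^{1-c\kappa^2}$. The last expression is then at most $ME_\theta h$.

Define
$$g_3=\frac{g_2+Mh+R^{-c}}{1+2R^{-c}+M/R}.$$
The preceding bounds give $0\le f_{g_3}\le1$ on $[0,1]$. The denominator tends to one, so $f_{g_3}\ge(1-\xi)s(R)\ell$ on $[-1,1]$ for large $m$. Moreover,
$$|g_3|\le R^{1-c}+M+1,\qquad E_\theta g_3^2\le3(R^{1-3c}+M^2/R+1)\quad\text{for }\theta\ge0.$$
Thus $g_3\in\mathcal G(R^{1-c'})$ for large $m$, with $c'=c\kappa^2/2$. ∎

**Lemma 3.** *Fix $c\in(0,1)$ and put $\kappa=c/3$. There are constants $C$ and $R_c$, depending only on $c$, with the following property. If $R\ge R_c$ and $\mathcal B\subset\{0,\dots,n\}$ has $P_0(\mathcal B)\le R^{-1-c}$, then some $h:\{0,\dots,n\}\to[0,1]$ satisfies*
$$E_\theta h\le1/R\quad\text{for }\theta\ge0,\qquad P_\theta(\mathcal B)^{1-\kappa^2}\le CE_\theta h\quad\text{for }\theta<0.$$

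*Proof.* If $\mathcal B$ is empty, take $h=0$. Otherwise $2^{-n}\le R^{-1-c}$, so $n\to\infty$ as $R\to\infty$.

Put $n'=\lfloor(1-\kappa)n\rfloor$ and $d(x)=\mathrm{KL}(x\|1/2)$. Let $k\ge0$ be the least integer with $n\,d(k/n')\le(1+c)\log R$, and let $x=k/n'$. The integer $\lfloor n'/2\rfloor$ satisfies this inequality, so $x\le1/2$. Let $X'$ count the wins in the first $n'$ comparisons, and define
$$h(X)=\Pr(X'\le k\mid X).$$
By sufficiency, $h$ does not depend on $\theta$.

*The case $\theta\ge0$.* We claim that
$$n'd(x)\ge(n'/n)(1+c)\log R-O(\log\log R). \tag{B.3}$$
If $k=0$, this follows from $n\log2\ge(1+c)\log R$. If $k\ge1$, then $n\,d(x-1/n')>(1+c)\log R$ by minimality, and
$$n'\{d(x-1/n')-d(x)\}\le n'\int_{x-1/n'}^x\log(1/y)\,dy\le\log(e/x).$$
The right-hand side is bounded when $x\ge1/4$. When $x<1/4$, we have $n\,d(1/4)\le2\log R$, so $1/x\le n'=O(\log R)$. This proves (B.3).

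Since $(1-\kappa)(1+c)>1$, we get $n'd(x)\ge\log R$ for large $R$. By (F3), $E_\theta h\le E_0h\le1/R$.

*The case $\theta<0$.* Put $z=(1+\theta)/2$ and $y=\mathrm{KL}_+(x\|z)$. We claim that $P_\theta(\mathcal B)\le2e^{-ny}$. This is trivial if $z\le x$.

If $z>x$, the likelihood ratio $(2z)^j(2-2z)^{n-j}$ of $P_\theta$ to $P_0$ decreases in $j$. At $j=nx$, it equals $e^{nd(x)-ny}\le R^{1+c}e^{-ny}$. Hence
$$P_\theta(\mathcal B)\le P_\theta(X\le nx)+R^{1+c}e^{-ny}P_0(\mathcal B)\le2e^{-ny}.$$

There is $c_\kappa>0$ such that $\Phi(-\sqrt{2v})\ge c_\kappa e^{-(1+\kappa)v}$ for all $v\ge0$. By (F3),
$$E_\theta h\ge\Phi(-\sqrt{2n'y})\ge c_\kappa e^{-(1-\kappa^2)ny}\ge c_\kappa\bigl(P_\theta(\mathcal B)/2\bigr)^{1-\kappa^2}.$$
Take $C=2/c_\kappa$. ∎

**Lemma 4.** *(a) For any $g$ and $\theta\in[-1,1]$,*
$$E_\theta g^2=\sum_{k=0}^nv_k(\theta),\qquad v_k(\theta)=\binom nk^{-1}(1-\theta^2)^k\Bigl(\frac{f_g^{(k)}(\theta)}{k!}\Bigr)^2.$$

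*Now let $m\ge3$, $R\ge e$ and $K=\min(n,\lceil\log R\rceil)$.*

*(b) If $g\in\mathcal G(R)$, then $v_k(\theta)\le4(8K/k)^{3k}$ for $\theta\in[0,1)$ and $1\le k\le K$.*

*(c) We have $s(R)\le27\sqrt n\,K^{3/2}$.*

*Proof.* (a) Regard $g$ as a symmetric function of $n$ signs $Z_i$, and expand it as
$$g=\sum_k\beta_k\sum_{|S|=k}\prod_{i\in S}(Z_i-\theta).$$
Then $f_g(z)=\sum_k\beta_k\binom nk(z-\theta)^k$. Orthogonality under $P_\theta$ gives $E_\theta g^2=\sum_k\beta_k^2\binom nk(1-\theta^2)^k$, which is the stated identity.

(b) Put $\eta=\frac13\sqrt{K(1-\theta^2)/n}\le1/3$. Let $\varphi$ be the Taylor polynomial of $f_g$ at $\theta$ of degree $K$. If $K=n$, then $\varphi=f_g$. Otherwise, for $|z-\theta|\le\eta$, part (a) and the Cauchy–Schwarz inequality give
$$|f_g(z)-\varphi(z)|^2\le R\sum_{k>K}\binom nk\Bigl(\frac K{9n}\Bigr)^k\le R\sum_{k>K}(e/9)^k\le Re^{-K}\le1. \tag{B.4}$$

One of the intervals $[\theta-\eta,\theta]$ and $[\theta,\theta+\eta]$ lies in $[0,1]$, and $|\varphi|\le2$ there. Rescaling (F2) to this interval gives
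$$\frac{|f_g^{(k)}(\theta)|}{k!}\le\frac{2(4K^2/\eta)^k}{(2k)!}\le2\Bigl(\frac{e^2K^2}{\eta k^2}\Bigr)^k.$$
Since $\binom nk\ge(n/k)^k$, we obtain $v_k(\theta)\le4(9e^4K^3/k^3)^k\le4(8K/k)^{3k}$.

(c) Let $g$ attain $s(R)$. Use the construction in (b) at $\theta=0$, and put $y=\eta/K^2=1/(3\sqrt nK^{3/2})$. Then $y\le t$. By (B.4) and (F2),
$$s(R)\,y\le f_g(-y)\le1+2T_K(1+2/K^2)\le1+2\cosh2<9.\qquad∎$$

For a law $\mu$ on $[-1,1]$, write $P_\mu=\int P_\theta\,d\mu(\theta)$, with expectation $E_\mu$. Let $H^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$.

**Lemma 5.** *If $R\ge1$ and $\sigma>s(9R)$, there are laws $\mu$ on $[-1,1]$ and $\nu$ on $[0,1]$ such that*
$$\int\ell\,d\mu>1/\sigma\qquad\text{and}\qquad H^2(P_\mu,P_\nu)\le4\sigma t/R.$$

*Proof.* For $|g|\le R$, define
$$\Psi(g,\mu,\nu)=\sigma\int\ell\,d\mu-E_\mu g+E_\nu g+E_\nu g^2/R.$$
We first show that $\min_g\max_{\mu,\nu}\Psi>1$. Otherwise some $g$ has $c_1+c_2\le1$, where
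$$c_1=\max_{|\theta|\le1}\{\sigma\ell(\theta)-f_g(\theta)\},\qquad c_2=\max_{0\le\theta\le1}\{f_g(\theta)+E_\theta g^2/R\}.$$
The function $\tilde g=g+c_1$ then satisfies $f_{\tilde g}\ge\sigma\ell$ on $[-1,1]$, and $f_{\tilde g}(\theta)+E_\theta g^2/R\le1$ on $[0,1]$. In particular, $f_{\tilde g}\le1$ and $E_\theta g^2\le R$ on $[0,1]$. Evaluating at zero gives $|c_1|\le1+\sqrt R$. Thus $\tilde g\in\mathcal G(9R)$, which contradicts $\sigma>s(9R)$.

The function $\Psi$ is continuous and convex in $g$, and weakly continuous and affine in $(\mu,\nu)$. Both domains are compact and convex. By the minimax theorem (Sion, 1958), some pair $(\mu,\nu)$ satisfies $\Psi(g,\mu,\nu)>1$ for every $|g|\le R$.

Taking $g=0$ proves the first assertion. For the second, use the convention $0/0=0$ and take
$$g=\frac R2\cdot\frac{P_\mu-P_\nu}{P_\mu+P_\nu},\qquad\chi=\sum_x\frac{(P_\mu(x)-P_\nu(x))^2}{P_\mu(x)+P_\nu(x)}.$$
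Then $1<\Psi\le\sigma t-R\chi/2+R\chi/4$. Hence $H^2(P_\mu,P_\nu)\le\chi\le4\sigma t/R$. ∎

**Lemma 6.** *For odd $b$, let $a_b(\theta)$ be the expected majority sign of $b$ independent signs with mean $\theta$. Then $a_b$ is odd and increasing, and*
$$a_b(y)\ge\min\bigl(1/2,\ y\sqrt b/4\bigr)\qquad\text{for }y\in[0,1].$$

*Proof.* Oddness follows by symmetry. The derivative $a_b'(y)$ is a positive multiple of $(1-y^2)^{(b-1)/2}$. Thus $a_b$ is increasing, and it is concave on $[0,1]$.

Since $a_b(0)=0$ and $a_b(1)=1$, concavity gives $a_b(y)\ge y$. This suffices for $b\le3$. For $b\ge5$, (F1) gives $a_b(2/\sqrt b)\ge1-2e^{-2}>1/2$, and the bound follows from concavity and monotonicity. ∎
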